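# A short proof of convergence for Crofton-based surface area estimators under rolling conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of the surface area of a compact set $S\subset\mathbb R^d$ that satisfies the inside and outside rolling conditions, from a subset of $S$ within Hausdorff distance $\varepsilon$ of it. Aaron, Cholaquidis and Fraiman combined Crofton's formula with the Devroye–Wise estimator and proved an error bound of order $\sqrt\varepsilon$, under a further regularity hypothesis. We give a short proof of their theorem. On every line, the estimated number of intersections lies between two counts that are easy to integrate. The proof dispenses with the further hypothesis and gives an error of order $\varepsilon$ for the same estimator. The same counting argument proves their result on the $\alpha$-convex hull of an iid sample with density bounded from below, with rate $(\ln(n)/n)^{2/(d+1)}$ and no smoothness beyond the rolling conditions.

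## 1 Introduction

The estimation of a surface area is a classical problem of stereology (see Baddeley and Vedel Jensen (2005)). In nonparametric set estimation it has been studied with data from both sides of the boundary (see Cuevas, Fraiman and Rodríguez-Casal (2007), Jiménez and Yukich (2011)) and, in the plane, with data from inside the set only (see Cuevas, Fraiman and Pateiro-López (2012), Arias-Castro and Rodríguez-Casal (2017)).

Aaron, Cholaquidis and Fraiman (2020), henceforth ACF, proposed two estimators that use inside data in any dimension. The first is built on the support estimator of Devroye and Wise (1980). Their main result, Theorem 1, states that if $S$ satisfies both $\alpha$-rolling conditions, its boundary is $(C,\varepsilon_0)$-regular, and $\mathcal X_n\subset S$ satisfies $d_H(\mathcal X_n,S)\le\varepsilon_n\to0$, then for $n$ large enough

$$
\big|\hat I_{d-1}(\partial S)-|\partial S|_{d-1}\big|\le\frac{5C\operatorname{diam}(S)}{6\beta(d)\sqrt\alpha}\sqrt{\varepsilon_n}. \tag{1}
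$$

The notation is recalled in Sections 2–4. The $(C,\varepsilon_0)$-regularity, which we will not use, controls the measure of neighbourhoods of the silhouettes of $\partial S$. A revised version of the preprint also obtains the rate $\varepsilon_n$ for a truncated estimator, assuming in addition that lines meet $\partial S$ a bounded number of times. The work was published as Aaron, Cholaquidis and Fraiman (2022). Our comparisons refer to the preprint versions.

The aim of this note is to give a simpler proof of (1). The proof in ACF, the only one we know of, divides the lines into two classes. For lines far from tangency, it shows that the estimated count is exact, using curves on $\partial S$, the projection onto $\partial S$ and the derivative of the distance function. For the other lines, it bounds the true and estimated counts separately, and controls their integrals by the $(C,\varepsilon_0)$-regularity.

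We treat all lines alike, and never need the count to be exact. The estimated count is at most the number of intersections with a parallel surface, by the intermediate value theorem. It is at least the number of sufficiently steep intersections with $\partial S$, because at such a point the line goes deep into the outside rolling ball. Integrating these two inequalities gives, for $\varepsilon<\alpha/4$,

$$
(1-4\varepsilon/\alpha)^{d-1}\le\frac{\hat I_{d-1}(\partial S)}{|\partial S|_{d-1}}\le(1+\varepsilon/\alpha)^{d-1},
$$

which implies (1). The only external tool is the area formula for an orthogonal projection, which already underlies Crofton's formula.

The second estimator in ACF is the surface area of the $\alpha$-convex hull of an iid sample. They analyse it in local coordinates, assuming that $\partial S$ is $\mathcal C^3$, and the revised preprint gives the rate $(\ln(n)/n)^{2/(d+1)}$. We obtain this rate without the $\mathcal C^3$ assumption, by counting steep intersections twice: once for the hull and once for the complement of $S$.

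Several ingredients have precedents. ACF use a chord of the outside ball in their Lemma 5, to bound the length of a gap. Our upper bound is the simplest case of a standard principle of persistent homology: a feature that persists between two sets is present in every intermediate set (see Cohen-Steiner, Edelsbrunner and Harer (2007)). Persistence was combined with Crofton's formula by Edelsbrunner and Pausinger (2016). Cohen-Steiner and Commaret (2024) combined it with the kinematic formula, and obtained linear rates for all intrinsic volumes of sets of positive reach. Their estimator is a different one, and their proof uses a stability theorem for image persistence.

Section 2 fixes the notation and the shape restrictions, and Section 3 recalls Crofton's formula. The estimators are defined in Section 4. The results are stated in Section 5 and proved in the Appendix.

## 2 Some preliminaries

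Let $d\ge2$. We write $\mathcal B(x,r)$ and $\mathring{\mathcal B}(x,r)$ for the closed and open balls of $\mathbb R^d$, and $\omega_d$ for the volume of the unit ball. For $A\subset\mathbb R^d$, we denote by $d(z,A)$ the distance from $z$ to $A$, by $B(A,\delta)=\{z:d(z,A)\le\delta\}$ the parallel set, and by $|A|_{d-1}$ the $(d-1)$-dimensional Hausdorff measure. For compact sets $\mathcal X\subset S$, the condition $d_H(\mathcal X,S)\le\varepsilon$ means that $S\subset B(\mathcal X,\varepsilon)$.

**Definition 1.** The *$r$-convex hull* $C_r(\mathcal X)$ is the complement of the union of all open balls of radius $r$ that miss $\mathcal X$.

**Definition 2.** A closed set $A$ satisfies the *outside $r$-rolling condition* if each $x\in\partial A$ lies on the boundary of an open ball of radius $r$ contained in $A^c$. It satisfies the *inside $r$-rolling condition* if the same holds with a ball contained in $A$.

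ACF also require each ball to touch the boundary at only one point, and assume that the set is the closure of its interior. Their assumptions imply those of Definition 2.

Throughout, $S$ is a non-empty compact set satisfying both $\alpha$-rolling conditions. The two balls at $x\in\partial S$ are disjoint, hence tangent. So there is a unique unit vector $\eta_x$ such that

$$
\mathring{\mathcal B}(x+\alpha\eta_x,\alpha)\subset S^c,\qquad \mathring{\mathcal B}(x-\alpha\eta_x,\alpha)\subset S. \tag{2}
$$

## 3 Crofton's formula

Let $d\theta$ be the uniform probability measure on the unit half-sphere $(\mathcal S^+)^{d-1}$. For $y\in\theta^\perp$, let $\ell_{\theta,y}=y+\mathbb R\theta$. Given a non-negative function $g$ of the line, put

$$
\mathcal I(g)=\frac1{\beta(d)}\int_{(\mathcal S^+)^{d-1}}\int_{\theta^\perp}g(\theta,y)\,dy\,d\theta,
\qquad
\beta(d)=\int|\langle\theta,\nu\rangle|\,d\theta=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)},
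$$

where $\nu$ is any unit vector.

By a *surface* we mean a compact set $M$ covered by finitely many Lipschitz images of bounded subsets of $\mathbb R^{d-1}$. Outside a Borel null set, $M$ has an approximate tangent hyperplane, with a Borel unit normal $\nu_x$. The area formula for the projection onto $\theta^\perp$ (see Federer (1969), 3.2.19 and 3.2.20) states that, for every Borel set $E\subset M$,

$$
\int_{\theta^\perp}\#(\ell_{\theta,y}\cap E)\,dy=\int_E|\langle\theta,\nu_x\rangle|\,d\mathcal H^{d-1}(x). \tag{3}
$$

Write $n_M(\theta,y)=\#(\ell_{\theta,y}\cap M)$. Taking $E=M$ and integrating in $\theta$ gives Crofton's formula,

$$
\mathcal I(n_M)=|M|_{d-1}. \tag{4}
$$

**Remark 1.** As is well known, these formulas apply to $\partial A$ whenever $A$ is closed, has compact boundary and satisfies the outside $r$-rolling condition. Indeed, choose an outside ball $\mathring{\mathcal B}(x+ru_x,r)$ at each $x\in\partial A$. Then

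$$
\langle x'-x,u_x\rangle\le\|x'-x\|^2/(2r)\qquad\text{for all }x'\in A.
$$

Split $\partial A$ into finitely many pieces of diameter at most $r/2$, on each of which $u_x$ is within $1/4$ of a fixed unit vector $e$. Two points of a piece satisfy $|\langle x'-x,e\rangle|\le\|x'-x\|/2$. Each piece is therefore a Lipschitz graph, and $\partial A$ is a surface. The displayed inequality also confines the tangent directions at $x$ to the half-space $\langle\cdot,u_x\rangle\le0$. Hence $\nu_x=\pm u_x$ wherever $\nu_x$ is defined.

**Definition 3.** Let $M$ be a surface and $0<\rho<1$. A point $x\in\ell_{\theta,y}\cap M$ is a *$\rho$-steep intersection* if $\nu_x$ is defined and

$$
\sqrt{1-\langle\theta,\nu_x\rangle^2}<\rho .
$$

The number of such points is denoted by $n_M^\rho(\theta,y)$.

## 4 The estimators

### 4.1 Devroye–Wise based approach

Let $\mathcal X$ be a non-empty compact set, for instance a finite sample, and let $\varepsilon>0$. The Devroye–Wise estimator is $B(\mathcal X,\varepsilon)$. Definition 5 of ACF takes the components of its intersection with a line, and merges consecutive components when the distance to $\mathcal X$ stays below $4\varepsilon$ between them. It then doubles the number of groups. The following is an equivalent description.

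**Definition 4.** A *block* of a line $\ell$ is a connected component of $\{z\in\ell:d(z,\mathcal X)<4\varepsilon\}$ that meets $B(\mathcal X,\varepsilon)$. Let $\hat n_\varepsilon(\theta,y)$ be twice the number of blocks of $\ell_{\theta,y}$, and put

$$
\hat I_{d-1}(\partial S)=\mathcal I(\hat n_\varepsilon).
$$

The function $\hat n_\varepsilon$ is measurable. Indeed, $\hat n_\varepsilon\ge2k$ means that the line carries $2k-1$ successive points at which $d(\cdot,\mathcal X)$ is alternately $\le\varepsilon$ and $\ge4\varepsilon$, and this is a closed condition. The algorithm in Section 5.1 of ACF uses $\le4\varepsilon$ in place of $<4\varepsilon$. Our proof applies to both conventions.

### 4.2 $\alpha$-convex hull based approach

Given a sample $\mathcal X_n$ and a radius $\alpha'>0$, the second estimator is

$$
\check I_{d-1}(\partial S)=\mathcal I\big(n_{\partial C_{\alpha'}(\mathcal X_n)}\big).
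$$

## 5 Main results

**Theorem 1.** *Let $S\subset\mathbb R^d$ be a non-empty compact set satisfying the inside and outside $\alpha$-rolling conditions. Let $0<\varepsilon<\alpha/4$, and let $\mathcal X\subset S$ be compact with $d_H(\mathcal X,S)\le\varepsilon$. Then*

$$
\Big(1-\frac{4\varepsilon}\alpha\Big)^{d-1}|\partial S|_{d-1}\le\hat I_{d-1}(\partial S)\le\Big(1+\frac\varepsilon\alpha\Big)^{d-1}|\partial S|_{d-1}. \tag{5}
$$

*If also $\varepsilon\le\alpha/(d-1)$, then*

$$
\big|\hat I_{d-1}(\partial S)-|\partial S|_{d-1}\big|\le\frac{4(d-1)|\partial S|_{d-1}}\alpha\,\varepsilon. \tag{6}
$$

*In particular, if $\mathcal X_n\subset S$ are finite sets with $d_H(\mathcal X_n,S)\le\varepsilon_n\to0$, then for every $C>0$ the bound (1) holds for $n$ large enough.*

**Remark 2.** The order $\varepsilon$ cannot be improved for this estimator. Let $S$ be a ball of radius $\alpha$ and let $d_H(\mathcal X,S)\le\varepsilon/2$. Every line that meets $B(S,\varepsilon/2)$ has a block, so $\hat I_{d-1}(\partial S)\ge(1+\varepsilon/(2\alpha))^{d-1}|\partial S|_{d-1}$.

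**Corollary 1.** *Let $S$ be as in Theorem 1. Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an iid sample from a distribution supported on $S$, with density at least $f_0>0$ on $S$. Take $\varepsilon_n=C'(\ln(n)/n)^{1/d}$ with $C'>(6/(f_0\omega_d))^{1/d}$. Then, almost surely,*

$$
\hat I_{d-1}(\partial S)=|\partial S|_{d-1}+O\big((\ln(n)/n)^{1/d}\big).
$$

Since $\mathcal X$ need not be finite, Theorem 1 also applies to the trajectory on $[0,T]$ of a continuous process in $S$. Any almost sure bound on its Hausdorff distance to $S$ that tends to zero can serve as $\varepsilon$. For reflected Brownian motion, such bounds are given in Cholaquidis et al. (2016).

**Theorem 2.** *Let $S$ and $\mathcal X_n$ be as in Corollary 1, and let $0<\alpha'\le\alpha$. Then, almost surely,*

$$
\check I_{d-1}(\partial S)=|\partial C_{\alpha'}(\mathcal X_n)|_{d-1}=|\partial S|_{d-1}+O\big((\ln(n)/n)^{2/(d+1)}\big).
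$$

## 6 Appendix

### 6.1 Proof of Theorem 1

**Sketch of the proof.** Let $M_t=\{x+t\eta_x:x\in\partial S\}$. We show that, on every line and for $\varepsilon<t<3\varepsilon$,

$$
n_{\partial S}^{1-4\varepsilon/\alpha}\le\hat n_\varepsilon\le n_{M_t}. \tag{7}
$$

Lemma 1 bounds the integral of the right-hand side, and Lemma 2 computes that of the left-hand side. Lemma 3 gives the first inequality.

#### 6.1.1 Some useful lemmas

The first lemma collects standard consequences of the rolling conditions (see Walther (1999)). Part (c) is needed only for the results on random samples.

**Lemma 1.**

*(a) For $x,x'\in\partial S$, we have $\|\eta_x-\eta_{x'}\|\le\|x-x'\|/\alpha$.*

*(b) Let $p$ be a point of $\partial S$ nearest to $z$, and let $t=\|z-p\|$. Then $z=p+t\eta_p$ if $z\notin S$, and $z=p-t\eta_p$ if $z\in S$.*

*(c) For $0<r\le\alpha$, the set $S$ is a union of closed balls of radius $r$, and $S^c$ is a union of open balls of radius $r$.*

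*Proof.* (a) The outside ball at either point misses the inside ball at the other, so $\|\alpha(\eta_x+\eta_{x'})\pm(x-x')\|\ge2\alpha$. Squaring and adding these two inequalities gives

$$
\|x-x'\|^2\ge\alpha^2\big(4-\|\eta_x+\eta_{x'}\|^2\big)=\alpha^2\|\eta_x-\eta_{x'}\|^2 .
$$

(b) We may assume $t>0$. The ball $\mathring{\mathcal B}(z,t)$ misses $\partial S$, so it lies in $S^c$ or in $S$. It is therefore disjoint from the ball in (2) at $p$ that lies on the other side. Both balls have $p$ on their boundary, so their centres lie in opposite directions from $p$.

(c) Given $z$, take $p$ and $t$ as in (b). If $t\ge r$, use the ball centred at $z$. Otherwise use the ball centred at $p\pm r\eta_p$, with the sign given by (b). ∎

The second lemma is the classical cosine law for the angle at which a random line meets a surface (see Santaló (2004)).

**Lemma 2.** *For every surface $M$ and $0<\rho<1$, we have $\mathcal I(n_M^\rho)=\rho^{d-1}|M|_{d-1}$.*

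*Proof.* By (3) and Tonelli's theorem,

$$
\mathcal I(n_M^\rho)=\frac1{\beta(d)}\int_M\int\mathbf 1_{\{1-\langle\theta,\nu_x\rangle^2<\rho^2\}}\,|\langle\theta,\nu_x\rangle|\,d\theta\,d\mathcal H^{d-1}(x).
$$

The integrand is even in $\theta$, so we may use the half-sphere with pole $\nu_x$. The orthogonal projection of this half-sphere onto the unit ball of $\nu_x^\perp$ has Jacobian $|\langle\theta,\nu_x\rangle|$. It maps the cap in the indicator onto the concentric ball of radius $\rho$. The inner integral is thus $\rho^{d-1}$ times its value without the indicator, which is $\beta(d)$. ∎

**Lemma 3.** *Let $A$ be a closed set with compact boundary satisfying the outside $r$-rolling condition, and let $0<\delta<r$. Let $J$ be an interval of a line $\ell_{\theta,y}$, with $J\subset B(A,\delta)$. Then the number of $(1-\delta/r)$-steep intersections with $\partial A$ that lie in $J$ is at most the number of endpoints of $J$.*

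*Proof.* This is clear if $J$ is a single point. Otherwise, let $x\in J$ be such an intersection. Let $o=x+ru_x$ be the centre of its outside ball, and let $z$ be the orthogonal projection of $o$ onto the line. Then

$$
\|o-z\|=r\sqrt{1-\langle\theta,u_x\rangle^2}<r-\delta .
$$

Hence $d(z,A)>\delta$, and so $z\notin J$. Moreover, the segment $(x,z]$ lies in $\mathring{\mathcal B}(o,r)$, and so it misses $A$. Thus $J$ has an endpoint in the direction of $z$, and $x$ is the last point of $J\cap A$ in that direction. Each of the two directions has at most one such point. ∎

#### 6.1.2 Proof of Theorem 1

Since $\mathcal X\subset S\subset B(\mathcal X,\varepsilon)$,

$$
d(z,S)\le d(z,\mathcal X)\le d(z,S)+\varepsilon\qquad\text{for all }z. \tag{8}
$$

*Lower bound.* By (8), every point of $S$ on a line lies in a block, and every block is contained in $B(S,4\varepsilon)$. By Lemma 3, a block contains at most two $(1-4\varepsilon/\alpha)$-steep intersections with $\partial S$. This is the first inequality in (7). Integrating it with Lemma 2 gives the lower bound in (5).

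*Upper bound.* Fix $t\in(\varepsilon,3\varepsilon)$. By (8), each block contains a point where $d(\cdot,S)\le\varepsilon$. At its two endpoints $d(\cdot,\mathcal X)=4\varepsilon$, so $d(\cdot,S)\ge3\varepsilon$ there. By the intermediate value theorem, the block contains two distinct points where $d(\cdot,S)=t$. They belong to $M_t$ by Lemma 1(b). As blocks are disjoint, the second inequality in (7) follows.

By Lemma 1(a), $M_t$ is the image of $\partial S$ under a $(1+t/\alpha)$-Lipschitz map. So it is a surface, and (4) gives

$$
\hat I_{d-1}(\partial S)\le|M_t|_{d-1}\le(1+t/\alpha)^{d-1}|\partial S|_{d-1}.
$$

Letting $t\downarrow\varepsilon$ proves (5).

Finally, put $s=\varepsilon/\alpha$. We have $(1-4s)^{d-1}\ge1-4(d-1)s$. When $(d-1)s\le1$, we also have $(1+s)^{d-1}\le e^{(d-1)s}\le1+2(d-1)s$. This gives (6), and (1) follows because $\varepsilon_n=o(\sqrt{\varepsilon_n})$. ∎

### 6.2 Proof of Corollary 1

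By Lemma 1(c), each $x\in S$ belongs to a ball of radius $\alpha$ contained in $S$. Hence

$$
\mathbb P\big(X_1\in\mathcal B(x,s)\big)\ge\big(\tfrac12-o(1)\big)f_0\omega_ds^d\qquad\text{as }s\to0,
$$

uniformly in $x\in S$. Choose $\lambda\in(0,1)$ with $f_0\omega_d(\lambda C')^d>6$, and take a $(1-\lambda)\varepsilon_n$-net of $S$ with $O(n)$ points. For large $n$, a ball of radius $\lambda\varepsilon_n$ centred at a net point misses the sample with probability at most $n^{-3}$. By the union bound and the Borel–Cantelli lemma, almost surely $d_H(\mathcal X_n,S)\le\varepsilon_n$ for $n$ large enough. Now apply (6). ∎

### 6.3 Proof of Theorem 2

We use two more lemmas. The first extends the classical proof, by Crofton's formula, that the surface area of convex bodies increases with inclusion.

**Lemma 4.** *Let $A$, $r$ and $\delta$ be as in Lemma 3. Let $A'$ be a closed set whose boundary is a surface, with $A\subset A'\subset B(A,\delta)$. Then*

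$$
|\partial A'|_{d-1}\ge(1-\delta/r)^{d-1}|\partial A|_{d-1}.
$$

*Proof.* On any line $\ell$, the components of $\ell\cap A'$ are disjoint closed intervals. They cover $\ell\cap\partial A$, and their endpoints belong to $\partial A'$. Applying Lemma 3 to each of them gives $n_{\partial A}^{1-\delta/r}\le n_{\partial A'}$. Integrate, using Lemma 2 and (4). ∎

The second is a covering estimate of the kind used by Rodríguez-Casal (2007) to obtain the Hausdorff rate of the hull.

**Lemma 5.** *Let $S$ and $\mathcal X_n$ be as in Corollary 1, and let $0<r\le\alpha$. There is a positive sequence $\delta_n=O((\ln(n)/n)^{2/(d+1)})$ such that, almost surely for $n$ large enough, every open ball of radius $r$ centred in $B(S,r-\delta_n)$ meets $\mathcal X_n$.*

*Proof.* Let $0<h<r/4$ and $o\in B(S,r-4h)$. By Lemma 1(c), there is a ball $\mathcal B(o',r)\subset S$ with $\|o-o'\|\le2r-4h$. The midpoint $m$ of $o$ and $o'$ is within $r-2h$ of both. So the convex set

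$$
\mathcal B(o,r-h)\cap\mathcal B(o',r-h)\subset S
$$

contains $\mathcal B(m,h)$. Since $(r-2h)^2+rh\le(r-h)^2$, it also contains a $(d-1)$-dimensional disc of radius $\sqrt{rh}$, centred at $m$ and orthogonal to $o-o'$. It therefore contains the two cones of height $h$ over this disc, and

$$
\mathbb P\big(X_1\in\mathring{\mathcal B}(o,r-h)\big)\ge\kappa h^{(d+1)/2},\qquad\kappa=\tfrac2d f_0\,\omega_{d-1}r^{(d-1)/2}.
$$

Define $h_n$ by $\kappa h_n^{(d+1)/2}=4\ln(n)/n$, and put $\delta_n=4h_n$. For large $n$, take an $h_n$-net of $B(S,r-\delta_n)$ with $O(h_n^{-d})=O(n^2)$ points. The open ball of radius $r-h_n$ centred at a net point misses the sample with probability at most $n^{-4}$. By the union bound and the Borel–Cantelli lemma, almost surely all these balls meet the sample for $n$ large enough. Every ball in the statement contains one of them. ∎

#### 6.3.1 Proof of Theorem 2

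Put $r=\alpha'$ and $K=C_r(\mathcal X_n)$. By Lemma 1(c), $K\subset S$, so $K$ is compact.

The set $K$ satisfies the outside $r$-rolling condition. Indeed, any $x\in\partial K$ is a limit of points $z_k\in\mathring{\mathcal B}(o_k,r)$ with $d(o_k,\mathcal X_n)\ge r$. A limit point $o$ of the $o_k$ satisfies $d(o,\mathcal X_n)\ge r$ and $\|o-x\|\le r$. Thus $\mathring{\mathcal B}(o,r)$ misses $K$, and has $x$ on its boundary. By Remark 1 and (4), $\partial K$ is a surface and $\check I_{d-1}(\partial S)=|\partial K|_{d-1}$.

Now take $n$ so large that $\delta=\delta_n<r$ and the conclusion of Lemma 5 holds. If $\mathcal B(z,\delta)\subset S$, then every open ball of radius $r$ containing $z$ has its centre in $B(S,r-\delta)$, and so meets the sample. Hence

$$
\mathcal B(z,\delta)\subset S\ \Longrightarrow\ z\in K .
$$

By Lemma 1(c), $S$ is a union of closed balls of radius $\delta$, so $S\subset B(K,\delta)$. The implication also shows that every point of $K^c$ is within $\delta$ of $S^c$. Therefore

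$$
K\subset S\subset B(K,\delta),\qquad \overline{S^c}\subset\overline{K^c}\subset B(\overline{S^c},\delta).
$$

By (2), the set $\overline{S^c}$ has boundary $\partial S$ and satisfies the outside $\alpha$-rolling condition. The boundary of $\overline{K^c}$ is a compact subset of $\partial K$. Applying Lemma 4 to the two chains of inclusions gives

$$
(1-\delta_n/\alpha)^{d-1}|\partial S|_{d-1}\le|\partial K|_{d-1}\le(1-\delta_n/\alpha')^{-(d-1)}|\partial S|_{d-1}.
$$

Both factors are $1+O(\delta_n)$, which proves the theorem. ∎
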